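# A Short Convergence Proof for Performative Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated learning in which each client's data distribution reacts to the model deployed on that client. Jin et al. showed that their algorithm P-FedAvg approaches the performative stable solution at rate $\mathcal O(1/T)$ under three participation schemes. We prove this, under the same assumptions, with one short induction that covers all three schemes and gives smaller constants. Their explicit bounds follow unchanged unless the loss has small scale; a smoothness constant $L\ge 1/2$ suffices. For all other losses, the bounds follow after one term is added to the definition of the step-size offset. A Gaussian example shows that some such correction is necessary.

## 1 Introduction

A deployed model often changes the data on which it is later trained. Applicants adapt to a credit rule, and users leave a service that works poorly for them. *Performative prediction* [2] describes this feedback by letting the data distribution depend on the model. Jin et al. [1] brought the idea to federated learning (FL), where every client reacts in its own way. Their main result is that P-FedAvg converges at rate $\mathcal O(1/T)$ without a bounded-gradient assumption.

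A proof faces three difficulties. 1) *Drift:* local models separate between aggregations. 2) *Feedback:* the noise and heterogeneity that cause the drift grow with the error being bounded. 3) *Sampling:* the server may hear from only some clients. The proof in [1] unrolls an expanding recursion for the drift, using time-varying Young inequalities and harmonic sums. It then runs one induction for boundedness and another for the rate, and repeats the process for partial participation.

We instead compare every update with a single point, the image of the average model under a contraction. Our findings are the following.

- One induction proves convergence for all three schemes (Theorem 3.1). The contraction outpaces the decay of the step size, so no recursion is unrolled. The claimed rate itself controls the noise, so no separate boundedness argument is needed.
- The explicit bounds of [1, Theorems 3.1–3.3] follow by comparing constants (Corollary 3.2). Under full participation, the dependence on the number $E$ of local steps improves from $\mathcal O(E^2\log E)$ to $\mathcal O(E)$.
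- For some losses of small scale, those bounds are false as printed (Proposition 4.1), and Corollary 3.2 repairs them. The rate $\mathcal O(1/T)$ holds with the original step sizes in every case.

All references to [1] are to its arXiv version of May 2023.

### 1.1 Related Works

**Federated Learning.** Tracking the average of the local models is standard [5]. The two sampling variances and the induction on a bound $\upsilon/(\gamma+t)$ appear in Li et al. [6]. The closest technique is that of Woodworth, Patel and Srebro [7], from whom we take the idea of bounding drift through the contractivity of the *global* gradient step. They assume static data and uniformly bounded noise and heterogeneity, and they unroll a squared recursion. Coupled recursions for the drift and the error are studied by Patel [8]. Wang et al. [9] treat unbounded noise with client sampling for static nonconvex problems.

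**Performative Prediction.** The contraction of repeated gradient descent goes back to [2, 3], and the gradient sensitivity estimate (6) below is in [11]. We reprove both in the form needed. Assumptions 2.4 and 2.5 come from Li, Yau and Wai [4], who analyze agents on a network using a Lyapunov function and the network's spectral gap.

**Inductive Stability Arguments.** Both [1] and Mitra's analysis of temporal-difference learning [10] first prove boundedness by induction and then derive a rate. Our contribution is to carry the drift bound and the final rate in one induction hypothesis, which removes both that first stage and the unrolling.

## 2 Problem Formulation

This section recalls the setting of [1]. We write $|\cdot|$ for the Euclidean norm, and gradients act on the first argument.

### 2.1 System Settings and Objectives

There are $N$ clients, with weights $p_i>0$ summing to one. When client $i$ deploys $\theta\in\mathbb R^m$, its data have law $\mathcal D_i(\theta)$. For a loss $\ell$, put
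$$f_i(\theta;\phi)=\mathbb E_{Z\sim\mathcal D_i(\phi)}\,\ell(\theta;Z),\qquad f=\sum_i p_if_i .$$
A *performative stable* (PS) solution is a point $\theta^{PS}$ that minimizes $f(\cdot\,;\theta^{PS})$. We abbreviate
$$F_i(\theta)=\nabla f_i(\theta;\theta)=\mathbb E_{Z\sim\mathcal D_i(\theta)}\nabla\ell(\theta;Z),\qquad F=\sum_ip_iF_i .$$

### 2.2 Key Assumptions

The following hold for all clients and all values of the arguments.

**Assumption 2.1 (Strong Convexity).** The function $f(\cdot\,;\phi)$ is $\mu$-strongly convex.

**Assumption 2.2 (Smoothness).** $|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')|\le L(|\theta-\theta'|+|z-z'|)$.

**Assumption 2.3 (Sensitivity).** $\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\epsilon_i|\theta-\theta'|$, where $\epsilon_i>0$ and $\mathcal W_1$ is the 1-Wasserstein distance.

**Assumption 2.4 (Noise).** $\mathbb E_{Z\sim\mathcal D_i(\theta)}|\nabla\ell(\theta;Z)-F_i(\theta)|^2\le\sigma^2(1+|\theta-\theta^{PS}|^2)$.

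**Assumption 2.5 (Heterogeneity).** $|F_i(\theta)-F(\theta)|^2\le\varsigma^2(1+|\theta-\theta^{PS}|^2)$.

### 2.3 Properties of the PS Solution

Set
$$\bar\epsilon=\sum_ip_i\epsilon_i,\qquad \mu_0=\mu-\bar\epsilon L,\qquad \Lambda=L(1+\max_i\epsilon_i).$$

**Proposition 2.6 (Contraction).** *Let Assumptions 2.1–2.3 hold and let $\mu_0>0$. Then each $F_i$ is $\Lambda$-Lipschitz. For $0<\eta\le1/L$, the map*
$$G_\eta(\theta)=\theta-\eta F(\theta)$$
*is $(1-\mu_0\eta)$-Lipschitz, and its fixed point is the unique PS solution.*

The proof is in Appendix A.

### 2.4 The P-FedAvg Algorithm

All clients start from a common square-integrable $\theta^0$. At step $t$, client $i$ draws a fresh sample $Z_i^{t+1}\sim\mathcal D_i(\theta_i^t)$ and computes
$$w_i^{t+1}=\theta_i^t-\eta_t\nabla\ell(\theta_i^t;Z_i^{t+1}).$$
If $E$ does not divide $t+1$, then $\theta_i^{t+1}=w_i^{t+1}$. Otherwise every client receives the same aggregate, formed in one of three ways.

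- **Full participation.** The aggregate is $\sum_ip_iw_i^{t+1}$.
- **Scheme I.** The server draws $K$ independent indices with law $p$ and averages the corresponding $w_i^{t+1}$.
- **Scheme II.** The server draws $K<N$ indices uniformly without replacement and averages the corresponding $w_i^{t+1}$. As in [1, Theorem 3.3], here $p_i=1/N$.

The server's draws are independent of everything that precedes them.

## 3 Convergence Analysis

Let $\bar\theta^t=\sum_ip_i\theta_i^t$ and $\Delta_t=\mathbb E|\bar\theta^t-\theta^{PS}|^2$.

**Constants of the problem.** Fix $\delta>0$ such that $\tilde\mu:=\mu-(1+\delta)\bar\epsilon L$ is positive, as the step sizes of [1] require. Then $0<\tilde\mu<\mu_0\le L\le\Lambda$. Put $s^2=\sigma^2+\varsigma^2$.

**Constants of the design.** Let
$$\rho=0\ \text{ (full participation)},\qquad \rho=\frac1K\ \text{ (Scheme I)},\qquad \rho=\frac{N-K}{K(N-1)}\ \text{ (Scheme II)},$$
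and define
$$B(\eta)=2\sigma^2+2\rho E^2s^2+\frac{32\,\eta\,\Lambda^2(E-1)^2s^2}{\mu_0}.$$

### 3.1 Convergence of Full and Partial Participation

**Theorem 3.1 (All Three Schemes).** *Under Assumptions 2.1–2.5, run P-FedAvg with $\eta_t=\frac{2}{\tilde\mu(t+\gamma)}$, where*
$$\gamma\ge\max\Big\{9,\ \frac{2L}{\tilde\mu},\ \frac{2B(\eta_0)}{\tilde\mu^2}\Big\}.\tag{1}$$
*Then for every $t\ge0$,*
$$\Delta_t\le\frac{\upsilon}{\gamma+t},\qquad \upsilon=\max\Big\{\frac{4B(\eta_0)}{\tilde\mu^2},\ \gamma\Delta_0\Big\}.$$

The proof is in Appendix B. Since $B(\eta_0)$ is nonincreasing in $\gamma$, condition (1) holds for all large $\gamma$. An explicit choice is given in (5).

### 3.2 Recovering the Original Constants

The constants of [1] are
$$c_1=\frac{\Lambda^2}{2\delta\bar\epsilon L},\qquad c_2=4(\sigma^2+\Lambda^2),\qquad c_3=12\sigma^2+18\Lambda^2,$$
$$c_4=16\sigma^2+12\varsigma^2+\frac{8\sigma^2+12\varsigma^2}{\Delta_0},\qquad c_5=(48\sigma^2+36\varsigma^2)\Delta_0+24\sigma^2+36\varsigma^2 .$$
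For full participation, let $h=(2E^2-E)\log E$ and $d=4E^2+2E$. For Schemes I and II, let $h=(2E^2+3E+1)\log(E+1)$ and $d=4E^2+10E+6$. Assuming that no denominator vanishes, set
$$\hat\eta=\frac{\tilde\mu}{2\sigma^2+(c_1c_3+c_2/6)c_4h},\qquad B_J=2\sigma^2+(4c_1\hat\eta+4c_2\hat\eta^2+\rho)c_5h,$$
$$\gamma_J=\max\Big\{\frac2{\tilde\mu\hat\eta},\ E,\ \frac2{\tilde\mu}\sqrt{dc_3}\Big\},\qquad \eta_J=\frac2{\tilde\mu\gamma_J}.$$
Theorems 3.1–3.3 of [1] assert that, for $\eta_t=\frac2{\tilde\mu(t+\gamma)}$ and $\gamma=\gamma_J$,
$$\Delta_t\le\frac{\max\{4B_J/\tilde\mu^2,\ \gamma\Delta_0\}}{\gamma+t}\qquad\text{for all }t\ge0.\tag{2}$$
(The statement for Scheme II in [1] has $c_5$ under the square root, while its proof has $c_3$. We follow the proof.)

**Corollary 3.2 (The Bounds of Jin et al.).** *Under Assumptions 2.1–2.5, the bound (2) holds for all three schemes with*
$$\gamma=\max\{\gamma_J,\ 2B(\eta_J)/\tilde\mu^2\}.\tag{3}$$
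*If $c_2\ge1/2$, and in particular if $L\ge1/2$, then this $\gamma$ equals $\gamma_J$.*

The proof is in Appendix C. The extra term in (3) can be traced to the estimate
$$(c_1\eta_t+c_2\eta_t^2)\,\eta_{t-1}^2\le\tfrac13(c_1c_3+c_2/6)\,\eta_t^2\tag{4}$$
in the proof of the consensus lemma of [1]. This estimate can fail when the loss is multiplied by a small constant. Under full participation, Appendix C shows that the extra term is also inactive whenever (4) is valid.

### 3.3 Discussions on the Algorithm and Solution

**Choice of $E$.** Condition (1) holds for
$$\gamma=\max\Big\{9,\ \frac{2L}{\tilde\mu},\ \frac{8(\sigma^2+\rho E^2s^2)}{\tilde\mu^2},\ \frac{16\Lambda s(E-1)}{\tilde\mu^2}\Big\}.\tag{5}$$
Indeed, the first two terms of $B(\eta_0)$ together contribute at most $\gamma/2$ to $2B(\eta_0)/\tilde\mu^2$, and so does the third. Hence $\upsilon\le\gamma\max\{2,\Delta_0\}$. This is $\mathcal O(E)$ under full participation and $\mathcal O(E+E^2/K)$ under partial participation.

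**Choice of $\gamma$.** Every $\gamma>0$, including $\gamma_J$, gives $\Delta_t=\mathcal O(1/t)$. Take an aggregation time $t_0$ so large that $\gamma+t_0$ satisfies (1). The clients agree at time $t_0$ and $\Delta_{t_0}$ is finite, so Theorem 3.1 applies from that time on.

## 4 A Gaussian Mean Example

A correction such as (3) cannot be avoided, even for the mean estimation problem used in the experiments of [1].

For an integer $k\ge5$, take $N=E=2$, $p_1=p_2=\frac12$, $\theta^0=1$ and $\delta=1/(k-2)$. Under partial participation, take $K=1$. Let
$$\ell(\theta;z)=\frac{(\theta-z)^2}{2k},\qquad \mathcal D_i(\theta)=\mathcal N(\epsilon_i\theta,\,k^{-2}),\qquad \epsilon_{1,2}=1-\frac2k\pm\frac12 .$$

**Proposition 4.1.** *This instance satisfies Assumptions 2.1–2.5. For all large $k$ and each of the three schemes, the bound (2) with $\gamma=\gamma_J$ fails at $t=2k$.*

The proof is in Appendix D.

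## 5 Conclusion

The convergence of P-FedAvg follows from one contraction and one induction, and the participation scheme enters only through the number $\rho$. The argument recovers the bounds of Jin et al., corrects their step-size offset for losses of small scale, and improves the dependence on the number of local steps.

## Appendix A. Proof of Proposition 2.6

We use one textbook fact [12, Theorem 2.1.5]. If $\psi$ is differentiable and $0\le\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\le\beta|x-y|^2$ for all $x,y$, then $\nabla\psi$ is $\beta$-Lipschitz.

Integrate Assumption 2.2 against a coupling of $\mathcal D_i(\phi)$ and $\mathcal D_i(\phi')$, and take the infimum over couplings. By Assumption 2.3,
$$|\nabla f_i(\theta;\phi)-\nabla f_i(\theta';\phi')|\le L|\theta-\theta'|+L\epsilon_i|\phi-\phi'|.\tag{6}$$
Hence $F_i$ is $\Lambda$-Lipschitz.

Now fix $x,y$ and let $\psi=\frac12|\cdot|^2-\eta f(\cdot\,;x)$. By (6), $\eta\le1/L$ and Assumption 2.1, the fact above applies with $\beta=1-\eta\mu$. Therefore
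$$|G_\eta(x)-G_\eta(y)|\le|\nabla\psi(x)-\nabla\psi(y)|+\eta|\nabla f(y;x)-\nabla f(y;y)|\le(1-\eta\mu+\eta\bar\epsilon L)|x-y| .$$
So $G_\eta$ has exactly one fixed point, which is the only zero of $F$. By convexity, $F(\theta)=0$ holds exactly when $\theta$ minimizes $f(\cdot\,;\theta)$. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Additional Notation

Translate so that $\theta^{PS}=0$. For a family $x=(x_1,\dots,x_N)$ of random vectors, write
$$\bar x=\sum_ip_ix_i,\qquad \|x\|^2=\sum_ip_i\,\mathbb E|x_i|^2,\qquad S(x)=\|x-\bar x\| .$$
A single random vector $c$ is treated as a constant family, and maps act on families entry by entry. Expanding the square gives
$$\|x-c\|^2=\|\bar x-c\|^2+S(x)^2.$$
In particular, $S(x)\le\|x-c\|$ and $\|\bar x\|\le\|x\|$.

Put $S_t=S(\theta^t)$, so that $\|\theta^t\|^2=\Delta_t+S_t^2$. All these quantities are finite, by Assumption 2.4 and the Lipschitz continuity of the $F_i$.

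### B.2 Key Lemmas

**Lemma B.1 (Local Step).** *If $\eta_t\le1/L$ and $1+\|\theta^t\|^2\le M$, then*
$$S(w^{t+1})\le(1-\mu_0\eta_t)S_t+\eta_ts\sqrt M,\tag{7}$$
$$\|\bar w^{t+1}\|^2\le\Big((1-\mu_0\eta_t)\sqrt{\Delta_t}+\eta_t\Lambda S_t\Big)^2+\eta_t^2\sigma^2M.\tag{8}$$

**Lemma B.2 (Aggregation).** *For every $t$, we have $\Delta_{t+1}\le\|\bar w^{t+1}\|^2+\rho\,S(w^{t+1})^2$.*

### B.3 Completing the Proof of Theorem 3.1

Write $B=B(\eta_0)$ and
$$n=t+\gamma\ge9,\qquad r_t=\frac\upsilon n,\qquad M=1+\tfrac54r_0,\qquad \tau_t=t\bmod E .$$
Note that $\mu_0\eta_t\ge\tilde\mu\eta_t=2/n$, and that $\eta_t\le1/L$ by (1).

The definition of $\upsilon$ gives $\eta_tB\le\frac12\tilde\mu r_t$. Condition (1) gives $\eta_tBr_0=\eta_0Br_t\le\tilde\mu r_t$. Together,
$$\eta_tBM\le\tfrac74\tilde\mu r_t.\tag{9}$$

We prove by induction that
$$\Delta_t\le r_t\qquad\text{and}\qquad S_t\le\tau_t\,\eta_{t-1}\,s\sqrt M.\tag{10}$$
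At $t=0$ these read $\Delta_0\le r_0$ and $S_0=0$, and both hold. Assume (10) at time $t$.

*The drift is small.* For $t\ge1$ we have $\eta_{t-1}^2\le\frac87\eta_0\eta_t$. Using $\tau_t\le E-1$, the last term of $B$, and (9),
$$\Lambda^2S_t^2\le\tfrac87\,\eta_0\Lambda^2(E-1)^2s^2\cdot\eta_tM\le\frac{\mu_0}{28}\,\eta_tBM\le\frac{\mu_0^2}{16}\,r_t.\tag{11}$$
This also holds at $t=0$. Since $\mu_0\le\Lambda$, we get $1+\|\theta^t\|^2\le1+\frac{17}{16}r_t\le M$, so Lemma B.1 applies.

*The drift bound persists.* We have $(1-\mu_0\eta_t)\eta_{t-1}\le\frac{n-2}{n-1}\eta_t\le\eta_t$. Thus (7) gives
$$S(w^{t+1})\le(\tau_t+1)\,\eta_t\,s\sqrt M.\tag{12}$$
If $E$ divides $t+1$, then $S_{t+1}=0$. Otherwise $S_{t+1}=S(w^{t+1})$ and $\tau_{t+1}=\tau_t+1$. In both cases the second part of (10) holds at time $t+1$.

*The error bound persists.* Insert (8), (11) and (12) into Lemma B.2. Then use $\sigma^2+\rho E^2s^2\le B/2$ and (9):
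$$\begin{aligned}
\Delta_{t+1}&\le\big(1-\tfrac34\mu_0\eta_t\big)^2r_t+\eta_t^2(\sigma^2+\rho E^2s^2)M\\
&\le\Big[\Big(1-\frac3{2n}\Big)^2+\frac7{4n}\Big]r_t
=\Big[1-\frac1n-\frac{n-9}{4n^2}\Big]r_t\le\frac n{n+1}\,r_t=r_{t+1}.
\end{aligned}$$
This completes the induction. ∎

### B.4 Deferred Proofs of Key Lemmas

*Proof of Lemma B.1.* Drop the time indices and write $G=G_\eta$. Both estimates compare the update with the point $G(\bar\theta)$. Put
$$\xi_i=\nabla\ell(\theta_i;Z_i)-F_i(\theta_i),\qquad e_i=\xi_i+F_i(\theta_i)-F(\theta_i).$$
Given the past, $\xi_i$ has mean zero. So Assumptions 2.4 and 2.5 give $\|\xi\|^2\le\sigma^2M$ and $\|e\|^2\le s^2M$.

Since $w=G(\theta)-\eta e$, Proposition 2.6 yields
$$S(w)\le\|w-G(\bar\theta)\|\le\|G(\theta)-G(\bar\theta)\|+\eta\|e\|\le(1-\mu_0\eta)S(\theta)+\eta s\sqrt M,$$
which is (7).

Next let $b_i=F_i(\theta_i)-F_i(\bar\theta)$, so that $\|\bar b\|\le\|b\|\le\Lambda S(\theta)$. We have $\bar w=G(\bar\theta)-\eta\bar b-\eta\bar\xi$. The first two terms are determined by the past, so they are orthogonal to the third in mean square. Hence
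$$\|\bar w\|^2\le\big(\|G(\bar\theta)\|+\eta\|\bar b\|\big)^2+\eta^2\|\xi\|^2 .$$
Since $G(0)=0$, we have $\|G(\bar\theta)\|\le(1-\mu_0\eta)\|\bar\theta\|$, and (8) follows. ∎

*Proof of Lemma B.2.* Write $w=w^{t+1}$. If no sampling takes place, then $\bar\theta^{t+1}=\bar w$ and the claim holds. Otherwise condition on $w$, and put $y_i=w_i-\bar w$ and $V=\sum_ip_i|y_i|^2$. For the sampled indices $J_1,\dots,J_K$,
$$\bar\theta^{t+1}-\bar w=\frac1K\sum_{a=1}^Ky_{J_a}.$$
Each $y_{J_a}$ has mean zero and second moment $V$. For $a\ne b$, the mean of $\langle y_{J_a},y_{J_b}\rangle$ is $0$ in Scheme I. In Scheme II it is $-V/(N-1)$, because $\sum_{i\ne j}\langle y_i,y_j\rangle=-NV$. In both schemes, $\bar\theta^{t+1}-\bar w$ therefore has conditional mean zero and conditional second moment $\rho V$. Taking expectations proves the lemma. ∎

## Appendix C. Proof of Corollary 3.2

The definitions give
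$$\frac{\Lambda^2}{\mu_0}\le2c_1,\qquad 2(E-1)^2\le h,\qquad 2\rho E^2\le\rho h,\qquad c_4\ge12s^2,\qquad c_5\ge24s^2,$$
where the first inequality uses $\delta\bar\epsilon L<\mu_0$. Since $\eta_J\le\hat\eta$, it follows that
$$B(\eta_J)\le2\sigma^2+(32c_1\eta_J+\rho)s^2h\le B_J.\tag{13}$$
Also $dc_3\ge108L^2$, so $\gamma_J\ge20L/\tilde\mu\ge20$. With $\gamma$ as in (3) we have $\eta_0\le\eta_J$, and hence $B(\eta_0)\le B(\eta_J)$. Thus (1) holds, and Theorem 3.1 together with (13) gives (2).

To conclude that $\gamma=\gamma_J$, it suffices to show $B(\eta_J)\le\tilde\mu/\hat\eta$. By (13) and $c_4\ge12s^2$, this follows from
$$32c_1\eta_J+\rho\le12c_1c_3+2c_2.\tag{14}$$
Suppose $c_2\ge1/2$. Then $\rho\le1\le2c_2$. Moreover $c_3\ge3c_2\ge3/2$, so $\eta_J\le(6c_3)^{-1/2}\le1/3$ and $32\eta_J\le12c_3$. This proves (14). ∎

For the remark after the corollary, suppose that $\rho=0$ and that (4) holds at $t=1$ with $\gamma=\gamma_J$. Since $\eta_1\le\eta_0=\eta_J$, we get $3c_1\eta_J\le c_1c_3+c_2/6$, which again implies (14).

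## Appendix D. Proof of Proposition 4.1

Here $F_{1,2}(\theta)=\big(2k^{-2}\mp\frac1{2k}\big)\theta$ and $\theta^{PS}=0$. The assumptions hold with
$$\mu=L=k^{-1},\qquad \sigma=k^{-2},\qquad \varsigma=(2k)^{-1},$$
and we have $\tilde\mu=k^{-2}$ and $\Delta_0=1$.

As $k\to\infty$, $c_1=\Theta(1)$ and $c_2,c_3,c_4,c_5=\Theta(k^{-2})$. Hence $\hat\eta=\Theta(k^2)$, $B_J=\Theta(1)$ and $\gamma_J=\Theta(k)$. The right side of (2) is therefore $\mathcal O(k^3)$, uniformly in $t$.

With $n=t+\gamma_J$, a local step multiplies the means of the two local models by $(n-4\pm k)/n$. All three aggregation rules are unbiased. So for even $t$,
$$\mathbb E\bar\theta^{t+2}=\frac{(n-4)(n-3)+k^2}{n(n+1)}\,\mathbb E\bar\theta^t=\Big(1+\frac{k^2-8n+12}{n(n+1)}\Big)\mathbb E\bar\theta^t .$$
For $t\le2k$ we have $n=\Theta(k)$. For large $k$, the factor is thus at least $1+c$, where $c>0$ does not depend on $k$ or $t$. Consequently
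$$\Delta_{2k}\ge\big(\mathbb E\bar\theta^{2k}\big)^2\ge(1+c)^{2k},$$
which exceeds the right side of (2) for all large $k$. ∎
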